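# Hidden Mini-Batches Keep the Log-Sobolev Inequality (As Long As Training Is Private)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden-state privacy bounds for noisy SGD can be derived from a log-Sobolev inequality (LSI) that holds once the mini-batches are fixed. The released model, however, follows a mixture over all mini-batch sequences. We determine the worst-case log-Sobolev constant of this mixture for strongly convex smooth losses, up to universal constants in the factors and the exponents. Under "shuffle and partition", the answer contains exactly two exponentials. Their exponents are the privacy loss of the last mini-batch and the limiting privacy loss of full-batch training. The second exponential disappears if the data are reshuffled or resampled. The upper bounds come from a converse to the usual argument: privacy implies an LSI for the mixture. At a constant privacy level, this replaces the factor $e^{\Theta(n^2)}$ given by the general mixture bound with the optimal factor $\Theta(n)$.

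## 1 Introduction

If the iterates of a noisy gradient method satisfy an LSI, each addition of Gaussian noise contracts Rényi divergence [14]. Chourasia, Ye and Shokri [8] used this to prove a converging privacy bound for full-batch training. Ye and Shokri [15] treated mini-batch training by conditioning on the batch sequence and averaging at the end.

The conditioning is needed because the last iterate has a mixture law. Ye and Shokri [15, Appendix C] object that the concurrent analysis [13] assigns this mixture the log-Sobolev constant of one component. They expect the true constant to be much worse, to a degree related to the number of components, and they do not compute it.

General results on mixtures say little here. The bound of Chen, Chewi and Niles-Weed [7] is exponential in the Rényi divergence between components, and two batch sequences typically disagree on a constant fraction of the records. Courtade and Wang [9] obtain much better bounds when the mixture is a sum of independent vectors. Under "shuffle and partition", however, a single permutation enters every epoch through nonlinear updates. The iterates are then neither independent sums nor a Markov chain.

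We therefore ask: *what is the log-Sobolev constant of the model that is actually released, and is it controlled by the privacy of the algorithm?*

***Contributions.*** **(i)** We show that privacy carries an LSI from the fixed-order outputs of any algorithm to its output on shuffled data (Theorem 3.3). **(ii)** For noisy mini-batch gradient descent, we prove matching upper and lower bounds that are uniform in the dimension and the number of epochs (Theorem 2.1). **(iii)** We show that reusing one permutation can be exponentially worse than reshuffling. For small steps, the exponent is asymptotically equal to the full-batch privacy loss (Corollary 5.4).

## 2 An overview of the question and the approach

Let $\mathrm{LS}(P)$ be the least $C$ such that
$$\mathrm{Ent}_P(f^2)\le 2C\,\mathbb E_P\|\nabla f\|^2\quad\text{for all smooth }f,$$
where $\mathrm{Ent}(g)=\mathbb E[g\log g]-\mathbb E g\log \mathbb E g$. This is the reciprocal of the constant in [15], so smaller is better. Appendix A lists the standard facts we use.

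The loss $\ell(\theta;x)$ is $\lambda$-strongly convex and $\beta$-smooth. Its gradient sensitivity is $S$, meaning $\|\nabla\ell(\theta;x)-\nabla\ell(\theta;x')\|\le S$. There are $n$ records, the batch size is $b$, and $m=n/b\ge2$ is an integer. From a deterministic $\theta_0$, with step size $\eta<2/(\lambda+\beta)$, the algorithm runs $K$ epochs of
$$\theta_t=\theta_{t-1}-\frac\eta b\sum_{i\in B_t}\nabla\ell(\theta_{t-1};x_i)+\sqrt{2\eta\sigma^2}\,Z_t,\qquad Z_t\sim\mathcal N(0,I),$$
and outputs $\theta_T$, where $T=Km$. We consider three ways to generate the batches.

- *Shuffle and partition:* one uniform permutation is cut into $m$ batches and reused in every epoch.
- *Reshuffle:* each epoch uses a new uniform permutation.
- *Sample without replacement:* each $B_t$ is an independent uniform subset of size $b$.

We call the last two schemes *fresh*. Throughout,
$$\rho=1-\eta\lambda,\qquad s^2=2\eta\sigma^2,\qquad \delta=\frac{\eta S}b,\qquad v=\frac{s^2}{1-\rho^2}\in\Big[\frac{\sigma^2}\lambda,\frac{2\sigma^2}\lambda\Big].$$
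Each gradient step is $\rho$-Lipschitz, and replacing one record of its batch moves it by at most $\delta$. Given the batches, $\mathrm{LS}(\theta_T)\le v$.

Two privacy parameters will matter:
$$\varepsilon_{\rm last}=\frac{\eta S^2}{4\sigma^2b^2},\qquad \varepsilon_{\rm full}=\frac{S^2}{2\lambda\sigma^2n^2}.$$
At Rényi order $\alpha$, the last update costs $\alpha\varepsilon_{\rm last}$ [15]. Indefinitely long full-batch training costs $\alpha\varepsilon_{\rm full}$ in the limit $\eta\to0$ [4].

***The baseline.*** Two components of the mixture can be at order-2 Rényi divergence $\Theta(S^2/(\lambda\sigma^2))=\Theta(n^2\varepsilon_{\rm full})$. The worst-case form of [7, Theorem 1] therefore gives $O(v)\,e^{\Theta(n^2\varepsilon_{\rm full})}$.

Let $\mathrm{LS}^*$ be the supremum of $\mathrm{LS}(\theta_T)$, with the batches averaged out, over all dimensions, losses, datasets, initial points and $K$. Define
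$$F_1(c)=\frac{\sigma^2}{\lambda}+\frac{\eta S^2}{\lambda b}+\frac{\eta^2S^2}{b}\,e^{c\,\varepsilon_{\rm last}},\qquad F_2(c)=\frac{S^2}{\lambda^2n}\,e^{c\,\varepsilon_{\rm full}}.$$

**Theorem 2.1 (Log-Sobolev constant of the released model).** *There are universal constants $0<c<C$ such that, whenever $\lambda<\beta$ and $\eta\lambda\le1/2$,*
$$c\,\big(F_1(c)+F_2(c)\big)\le \mathrm{LS}^*\le C\,\big(F_1(C)+F_2(C)\big)\qquad\text{under shuffle and partition,}$$
$$c\,F_1(c)\le \mathrm{LS}^*\le C\,F_1(C)\qquad\text{under either fresh scheme.}$$

In particular, when both privacy parameters are $O(1)$, shuffle and partition has
$$\mathrm{LS}^*\asymp v\,(1+b\,\varepsilon_{\rm last}+n\,\varepsilon_{\rm full}).$$
So the objection in [15] is correct, although the loss is governed by privacy and not by the number of components. In the worst case, the conditional constant $v$ has the right order if and only if $\varepsilon_{\rm last}=O(1/b)$ and $\varepsilon_{\rm full}=O(1/n)$.

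***Comparing only neighboring components.*** The entropy of a function of a permutation is controlled by transpositions. A transposition replaces two records of an ordered dataset, which is a change that differential privacy controls.

***Using only part of the noise.*** To get the correct prefactors, we compare two neighboring runs using just enough of the final noise, and condition on the rest.

***Making the mixture look like a lattice.*** For the lower bounds, we design losses for which the output reveals an integer-valued statistic of the batches.

## 3 From privacy to the log-Sobolev inequality

Let $\Psi(p,q)=(p-q)\log(p/q)$, which is symmetric and jointly convex. With $\Phi$ the standard normal distribution function, put
$$\varphi(\varepsilon)=8(1+\varepsilon)(e^{2\varepsilon}-1),\qquad \psi(\mu)=\frac{5+\mu^2}{\Phi(-\mu/2)}.$$
Both functions are increasing, and $\log\psi(\mu)=\mu^2/8+O(\log(2+\mu))$. We call two distributions *$\mu$-close* if they satisfy the condition of $\mu$-Gaussian differential privacy [10].

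**Lemma 3.1 (Two components).** *Let $g>0$ be bounded and bounded away from zero, and let $h=\mathrm{Ent}_Pg+\mathrm{Ent}_Qg$.*

*(a) If $R_\alpha(P\|Q)$ and $R_\alpha(Q\|P)$ are at most $\alpha\varepsilon$ for all $\alpha>1$, then $\Psi(\mathbb E_Pg,\mathbb E_Qg)\le\varphi(\varepsilon)\,h$.*

*(b) If $P$ and $Q$ are $\mu$-close, then $\Psi(\mathbb E_Pg,\mathbb E_Qg)\le\psi(\mu)\,h$.*

*Proof Sketch.* Tilting $P$ by $g$ can change the mean of the privacy loss only at a cost in entropy. Part (b) also uses the overlap of $P$ and $Q$. The complete proof is in Appendix B.1. ∎

Say that a pair $(P,Q)$ has *cost* $A$ if, for all $f$,
$$\Psi(\mathbb E_Pf^2,\mathbb E_Qf^2)\le 2A\,\big(\mathbb E_P\|\nabla f\|^2+\mathbb E_Q\|\nabla f\|^2\big).$$

Let $\omega$ be a finite list of independent uniform permutations of $\{1,\dots,n\}$. Suppose that a distribution $P_\omega$ depends only on an initial segment of each permutation, possibly all of it. We call the positions in these segments *slots*. If slot $i$ is position $p$ of some permutation, let $\omega^{(i)}$ be obtained by exchanging its positions $p$ and $J$, with $J$ uniform on $\{p,\dots,n\}$.

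**Lemma 3.2 (Costs add).** *Suppose that $\mathrm{LS}(P_\omega)\le C_0$ for all $\omega$, and that $(P_\omega,P_{\omega^{(i)}})$ always has cost $A_i$. Then*
$$\mathrm{LS}(\mathbb E_\omega P_\omega)\le C_0+\sum_iA_i .$$
*The same holds if $\omega$ has independent coordinates and $\omega^{(i)}$ resamples coordinate $i$.*

The proof (Appendix B.2) uses the martingale method for entropy on the symmetric group; compare [3, 12].

**Theorem 3.3 (Privacy implies an LSI for the mixture).** *Let an algorithm on ordered datasets of size $n$ be $(\alpha,\alpha\varepsilon)$-Rényi DP for all $\alpha>1$. Suppose that its output on each fixed dataset has $\mathrm{LS}\le C_0$. Then its output has*

- *$\mathrm{LS}\le C_0(1+n\varphi(\varepsilon))$ on a dataset of independent random records;*
- *$\mathrm{LS}\le C_0(1+n\varphi(4\varepsilon))$ on a uniformly shuffled fixed dataset.*

*Proof.* By Lemma 3.1(a), replacing one record has cost $C_0\varphi(\varepsilon)$. Replacing two records gives divergences at most $4\alpha\varepsilon$, by group privacy [6]. Apply Lemma 3.2. ∎

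***Comparison with prior mixture bounds.*** Under the same hypotheses, [7] and group privacy give the factor $e^{O(n^2\varepsilon)}$, whereas Theorem 3.3 gives $1+O(n\varepsilon)e^{O(\varepsilon)}$. This form is optimal. For the Gaussian mechanism applied to a sum of $n$ fair bits, Lemma 5.2 below gives $\mathrm{LS}\ge C_0\,n\varepsilon\, e^{\varepsilon/16}/8$. Linear growth in $n$ was known for Gaussian-smoothed sums of independent vectors [9, Example 1.7]. Theorem 3.3 needs no additive structure, and it covers permutations.

## 4 Log-Sobolev constants for noisy stochastic mini-batch gradient descent

### 4.1 The cost of changing the batch sequence

Index step $t$ by its *lag* $k=T-t$. Consider two fixed batch sequences whose gradient maps at lag $k$ differ by at most $\delta_k$ everywhere. Say that a nonnegative sequence $a$ *covers* $(\delta_k)$ if
$$\sum_{l\le k}\rho^la_l\ \ge\ \sum_{l\le k}\rho^l\delta_l\qquad\text{for all }0\le k<T. \tag{1}$$

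**Lemma 4.1.** *Suppose that $a$ covers $(\delta_k)$, that $\|a\|_2\le\mu s$, and that $\sum_k\rho^k\delta_k\le W$ with $W>0$. Then the two output laws have cost $W^2\psi(\mu+1)$.*

*Proof Sketch.* We keep the most recent noise, up to discounted variance $W^2$, and freeze the rest. The conditional laws have $\mathrm{LS}\le W^2$, and a coupling shows that they are still $(\mu+1)$-close. The complete proof is in Appendix C.1. ∎

The coupling is the shifting argument of [1, 4, 11], which is related to [2]. Splitting one Gaussian step into two parts is an idea of [15]. Here it replaces the prefactor $v$ by the squared displacement $W^2$.

### 4.2 Position-dependent bounds

Write $\mu_0=\sqrt{2\varepsilon_{\rm last}}=\delta/s$ and $\mu_\infty=\sqrt{2\varepsilon_{\rm full}}$.

**Theorem 4.2 (Upper bounds).** *For every dimension and every $K$, shuffle and partition satisfies*
$$\mathrm{LS}(\theta_T)\le v+\frac{4b\delta^2}{(1-\rho^m)^2}\sum_{k=0}^{m-1}\rho^{2k}\,\psi\Big(1+2\mu_\infty+\frac{2\mu_0}{\sqrt{k+1}}\Big), \tag{2}$$
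*and both fresh schemes satisfy*
$$\mathrm{LS}(\theta_T)\le v+4b\delta^2\sum_{k\ge0}\rho^{2k}\,\psi\Big(1+\frac{2\mu_0}{\sqrt{k+1}}\Big). \tag{3}$$

*Proof Sketch.* We reveal each permutation from its last batch to its first. A record is then only exchanged with one that is at least as well hidden. Lemmas 4.1 and 3.2 give the sums. The complete proof is in Appendix C.2. ∎

***Comparison with a step-by-step recursion.*** For batches drawn independently with replacement, a time-uniform bound already follows from [9] and the usual recursion for contractive chains. That argument pays $e^{O(\varepsilon_{\rm last})}$ at each of about $1/(\eta\lambda)$ steps, and it does not apply to a reused permutation. In (2) and (3), amplification by iteration divides $\varepsilon_{\rm last}$ by $k+1$ at lag $k$. This is what makes the bounds tight.

## 5 Matching lower bounds

This section uses the assumptions of Theorem 2.1. The first lemma says that a fixed strongly convex loss can imitate a time-dependent one.

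**Lemma 5.1 (A clock).** *Let $\lambda<\lambda'<\min(\beta,1/\eta)$ and $S'<S$. Let $h_{t,i}:\mathbb R^d\to\mathbb R$ be bounded smooth functions with*
$$\|\nabla h_{t,i}\|\le S'/2,\qquad \|\nabla^2h_{t,i}\|_{\rm op}\le\tfrac12\min(\lambda'-\lambda,\ \beta-\lambda').$$
*Set $y_0=0$ and*
$$y_t=(1-\eta\lambda')y_{t-1}-\frac\eta b\sum_{i\in B_t}\nabla h_{t,i}(y_{t-1})+sZ_t .$$
*Then $\mathrm{LS}(y_T)\le\mathrm{LS}^*$ for the same batch scheme.*

**Lemma 5.2 (A smoothed lattice).** *Let $N$ be a bounded integer-valued random variable, independent of $Z\sim\mathcal N(0,1)$. For $\Delta,\tau>0$ and $0<\kappa\le1$,*
$$\mathrm{LS}(\Delta N+\tau Z)\ge\kappa^2\Delta^2\,\mathrm{Var}(N)\,\exp\frac{(1-\kappa)^2\Delta^2}{8\tau^2}.$$

Lemma 5.2 is a periodic version of the two-point example in [7, Remark 3].

**Theorem 5.3 (Lower bounds).** *Under each of the three schemes,*
$$\text{(i)}\quad\mathrm{LS}^*\ge v+\frac{\eta S^2}{32\lambda b},\qquad\qquad\text{(ii)}\quad \mathrm{LS}^*\ge\frac{\eta^2S^2}{3200\,b}\,e^{\varepsilon_{\rm last}/1600}.$$
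*Under shuffle and partition, with $W_*=\delta\rho^{m-1}/(1-\rho^m)$ and any $0<\kappa\le1$,*
$$\text{(iii)}\quad \mathrm{LS}^*\ge\frac29\,\kappa^2\,nW_*^2\,\exp\frac{(1-\kappa)^2W_*^2}{2v}.$$

*Proof Sketch.* Mark half of the records. Part (i) is a variance computation. In (ii), the last step writes the number of marked records in its batch into a high-frequency statistic, which earlier noise does not mask. In (iii), every epoch adds the same count to one coordinate. The complete proofs for this section are in Appendix D. ∎

Appendix E derives Theorem 2.1 from Theorems 4.2 and 5.3. For small steps, the two bounds also agree on the constant in the exponent.

**Corollary 5.4 (The price of reusing a permutation).** *Fix all other parameters and let $\eta\to0$. Under either fresh scheme, $\mathrm{LS}^*\to\sigma^2/\lambda$. Under shuffle and partition with $\varepsilon_{\rm full}\ge1$, the lower and upper limits of $\mathrm{LS}^*$ both have the form*
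$$\frac{n\sigma^2}{\lambda}\,\exp\big(\varepsilon_{\rm full}+O(\sqrt{\varepsilon_{\rm full}})\big),$$
*with a universal implied constant.*

*Proof.* The first claim follows from (3) and (i). For the second, write $\varepsilon=\varepsilon_{\rm full}$. As $\eta\to0$, we have $v\to\sigma^2/\lambda$ and $\mu_0\to0$, while $W_*$ and $\delta/(1-\rho^m)$ both tend to $S/(\lambda n)$. Apply (2), and (iii) with $\kappa=\varepsilon^{-1/2}$. Every limit point of $\lambda\,\mathrm{LS}^*/(n\sigma^2)$ then lies between $\frac49e^{(\sqrt\varepsilon-1)^2}$ and $1+8\varepsilon\,\psi(1+\sqrt{8\varepsilon})$. ∎

## 6 Example: amplification by post-processing with hidden batches

Ye and Shokri [15, Lemmas 3.1 and 3.2] prove the following. Let $P,P'$ have $\mathrm{LS}\le C$. Obtain $Q,Q'$ from them by a common $\rho$-Lipschitz map followed by $\mathcal N(0,s^2I)$ noise. Then
$$\frac{R_\alpha(Q\|Q')}{\alpha}\le\kappa\,\frac{R_{\alpha'}(P\|P')}{\alpha'},\qquad \alpha'=1+\kappa(\alpha-1), \tag{4}$$
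with $\kappa=\rho^2C/(\rho^2C+s^2)$. This can now be applied to the mixtures themselves.

**Corollary 6.1.** *Let $P,P'$ be the laws of the released model on neighboring datasets, and let $C$ be the bound (2) or (3) for the scheme used. Obtain $Q,Q'$ by $t$ further steps on fixed batches that avoid the differing record. Then (4) holds with*
$$\kappa=\frac{\rho^{2t}C}{\rho^{2t}C+(1-\rho^{2t})v}.$$

*Proof.* After $j$ further steps, both laws have $\mathrm{LS}\le C_j$, where $C_0=C$ and $C_j=\rho^2C_{j-1}+s^2$. The factors $\rho^2C_{j-1}/C_j$ telescope. ∎

Any accountant may be used for $R_{\alpha'}(P\|P')$, including one that relies on secret batches. The two amplification effects then multiply, and the accountant is needed only at the lower order $\alpha'$.

## 7 Conclusions and Discussion

An LSI for fixed batches gives hidden-state privacy, and hidden-state privacy in turn gives an LSI with the batches hidden. In the worst case, the log-Sobolev constant of the released model grows exponentially in the privacy parameters of the algorithm.

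***Future Work and Other Related Work.*** Our lower-bound instances are high-dimensional and depend on $\eta$ and $K$. The constant may be smaller in fixed dimension, or for one fixed loss as $K\to\infty$. We have matched the constant in the exponent only in the small-step limit. Our results settle the order of the constant assumed in [13], but they do not establish the privacy bound claimed there. Finally, Theorem 3.3 uses no convexity, so it applies to any non-convex method for which a conditional LSI and Rényi bounds linear in $\alpha$ can be proved.

# Appendix

## A Preliminaries

It suffices to test the LSI on smooth bounded $f$ with bounded gradient. Replacing $f$ by $\sqrt{f^2+\tau}$ and letting $\tau\downarrow0$, we may also assume that $f$ is bounded away from zero. The following facts are standard [5].

- A standard Gaussian has $\mathrm{LS}=1$, and an $L$-Lipschitz map multiplies $\mathrm{LS}$ by at most $L^2$.
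- $\mathrm{LS}$ is subadditive under convolution and lower semicontinuous under weak convergence.
- If $P$ has a density, then $\mathrm{Var}_Pf\le\mathrm{LS}(P)\,\mathbb E_P\|\nabla f\|^2$ for Lipschitz $f$ (the Poincaré inequality).
- $\mathbb E_{\tilde P}U\le \mathrm{KL}(\tilde P\|P)+\log\mathbb E_Pe^U$ (the entropy inequality).

The Rényi divergence is $R_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$.

Two distributions are $\mu$-close if, at every type I error, the best test between them has type II error at least that of the best test between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. We use three facts from [10].

- The relation is symmetric and is preserved by post-processing.
- It implies $R_\alpha\le\alpha\mu^2/2$ and $\int\min(dP,dQ)\ge2\Phi(-\mu/2)$.
- Adaptively composed Gaussian mechanisms, with shifts of norm at most $a_k$ and noise variances $s_k^2$, give $(\sum_k a_k^2/s_k^2)^{1/2}$-close laws.

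## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Let $p=\mathbb E_Pg$ and $q=\mathbb E_Qg$. By symmetry, assume $p>q$. Put
$$L=\log\frac pq,\qquad \Lambda=\log\frac{dP}{dQ},\qquad d\tilde P=\frac gp\,dP,\qquad H=\mathrm{KL}(\tilde P\|P)=\frac{\mathrm{Ent}_Pg}p.$$
Then $e^{-L}=\mathbb E_{\tilde P}e^{-\Lambda}$. In case (b), set $\varepsilon=\mu^2/2$. In both cases $\log\mathbb E_Pe^{t\Lambda}\le t(1+t)\varepsilon$ for $t>0$. Jensen's inequality and the entropy inequality give
$$L\le\mathbb E_{\tilde P}\Lambda\le H/t+(1+t)\varepsilon. \tag{5}$$
The case $t=1$ is [7, Lemma 1].

**(a)** Suppose first that $L>2\varepsilon$. Optimizing (5) gives $L\le\varepsilon+2\sqrt{\varepsilon H}$, so $L\le4\sqrt{\varepsilon H}$. Hence
$$\Psi(p,q)=p(1-e^{-L})L\le pL^2\le16\varepsilon\,\mathrm{Ent}_Pg.$$

Now suppose that $L\le2\varepsilon$. Let $U=1-e^{-\Lambda}$ and $\chi=e^{2\varepsilon}-1$. Then $\mathbb E_PU=0$, $\mathbb E_PU^2\le\chi$ and $U\le\min(1,\Lambda)$. We claim that $\log\mathbb E_Pe^{tU}\le t^2\chi$ for all $t>0$. For $t\le1$, use $e^x\le1+x+x^2$, valid for $x\le1$. For $t\ge1$, use $U\le\Lambda$ and $t(1+t)\varepsilon\le t^2\chi$.

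The entropy inequality, optimized over $t$, now gives $1-e^{-L}=\mathbb E_{\tilde P}U\le2\sqrt{\chi H}$. Since $L\le(1+L)(1-e^{-L})$,
$$\Psi(p,q)\le p(1+2\varepsilon)(1-e^{-L})^2\le4(1+2\varepsilon)\chi\,\mathrm{Ent}_Pg .$$
In both cases the coefficient is at most $\varphi(\varepsilon)$.

**(b)** The inequality $x\log x-x+1\ge(\sqrt x-1)^2$ gives $\mathrm{Ent}_Pg\ge\mathbb E_P(\sqrt g-\sqrt p)^2$, and likewise for $Q$. Integrate
$$(\sqrt p-\sqrt q)^2\le2(\sqrt g-\sqrt p)^2+2(\sqrt g-\sqrt q)^2$$
against $\min(dP,dQ)$ to get $(\sqrt p-\sqrt q)^2\le h/\Phi(-\mu/2)$. By $\coth x\le1+1/x$ and (5) with $t=1$,
$$\Psi(p,q)=(\sqrt p-\sqrt q)^2L\coth(L/4)\le(\sqrt p-\sqrt q)^2(4+\mu^2+H).$$
Finally, $(\sqrt p-\sqrt q)^2H\le pH\le h$. ∎

### B.2 Proof of Lemma 3.2

Let $M=\mathbb E_\omega P_\omega$ and $G(\omega)=\mathbb E_{P_\omega}f^2$. Then
$$\mathrm{Ent}_Mf^2=\mathbb E\,\mathrm{Ent}_{P_\omega}f^2+\mathrm{Ent}\,G\le2C_0\,\mathbb E_M\|\nabla f\|^2+\mathrm{Ent}\,G .$$

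List the slots one permutation at a time, in increasing position. Let $X_i$ be the value in slot $i$, and let $G_i(X_{\le i})=\mathbb E[G\mid X_{\le i}]$. Let $X_i'$ be the value in slot $i$ of $\omega^{(i)}$. Given $X_{<i}$, the variable $X_i'$ is uniform on the unused values of that permutation and is independent of $\omega$. It is therefore a conditionally independent copy of $X_i$, and
$$\mathbb E[G(\omega)\mid X_{\le i},X_i']=G_i(X_{<i},X_i).$$
The map $(\omega,J)\mapsto(\omega^{(i)},J)$ is a measure-preserving involution that exchanges $X_i$ and $X_i'$. So also
$$\mathbb E[G(\omega^{(i)})\mid X_{\le i},X_i']=G_i(X_{<i},X_i').$$
For independent coordinates, both identities are immediate.

If $Y'$ is an independent copy of a positive variable $Y$, Jensen's inequality gives $\mathrm{Ent}\,Y\le\mathrm{Cov}(Y,\log Y)=\frac12\mathbb E\Psi(Y,Y')$. The chain rule for entropy and the convexity of $\Psi$ then give
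$$\mathrm{Ent}\,G=\sum_i\mathbb E\,\mathrm{Ent}(G_i\mid X_{<i})\le\frac12\sum_i\mathbb E\,\Psi\big(G(\omega),G(\omega^{(i)})\big)\le2\sum_iA_i\,\mathbb E_M\|\nabla f\|^2 .$$
The last step uses that $\omega^{(i)}$ has the same law as $\omega$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

*Choosing the noise to keep.* If $s^2\sum_{k<T}\rho^{2k}\le W^2$, set $w_k=1$ and $\tilde a_k=a_k$ for all $k$.

Otherwise, choose $k_0$ and weights $w_k$ with $s^2\sum_kw_k\rho^{2k}=W^2$, where $w_k=1$ for $k<k_0$, $w_{k_0}\in(0,1]$, and $w_k=0$ for $k>k_0$. Set
$$\tilde a_k=w_k\,(a_k+s^2\rho^k/W).$$
This sequence satisfies (1). For $k<k_0$, we have $\tilde a_l\ge a_l$ for all $l\le k$. For $k\ge k_0$, the left side of (1) is at least $W$.

In both cases, the triangle inequality gives
$$\Big(\sum_{k:\,w_k>0}\frac{\tilde a_k^2}{w_ks^2}\Big)^{1/2}\le\mu+1. \tag{6}$$

*Freezing the rest.* Write the noise at lag $k$ as $\zeta_k+z_k$, with independent Gaussian parts of variances $w_ks^2$ and $(1-w_k)s^2$. Condition on $z=(z_k)$ and absorb it into the update maps. The two runs become
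$$x_k=M_k(x_{k+1})+\zeta_k,\qquad x_k'=M_k'(x_{k+1}')+\zeta_k,\qquad k=T-1,\dots,0,$$
with $x_T=x'_T=\theta_0$. The maps are $\rho$-Lipschitz and $\|M_k-M_k'\|_\infty\le\delta_k$.

Let $P^z,Q^z$ be the laws of $x_0,x_0'$. By Cauchy–Schwarz, each is the image of a standard Gaussian under a map with Lipschitz constant at most $(s^2\sum_kw_k\rho^{2k})^{1/2}\le W$. So both have $\mathrm{LS}\le W^2$.

*Coupling.* Define $y_T=\theta_0$ and $y_k=M_k(y_{k+1})+u_k+\zeta_k$. Here $u_k$ is the projection of $M_k'(x_{k+1}')-M_k(y_{k+1})$ onto the centered ball of radius $\tilde a_k$. The distances $r_k=\|y_k-x_k'\|$ satisfy $r_T=0$ and
$$r_k\le(\rho r_{k+1}+\delta_k-\tilde a_k)_+ .$$
Multiplying by $\rho^k$, unrolling and using (1) gives
$$r_0\le\max_k\Big(\sum_{l\le k}\rho^l(\delta_l-\tilde a_l)\Big)_+=0 .$$
Thus $x_0$ and $x_0'$ are the same function of $(\zeta_k)$ and of $(\zeta_k+u_k)$, respectively.

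The shift $u_k$ is determined by $(\zeta_l)_{l>k}$, and hence, inductively, by $(\zeta_l+u_l)_{l>k}$. It vanishes when $w_k=0$. Adaptive composition, (6) and post-processing show that $P^z$ and $Q^z$ are $(\mu+1)$-close.

By Lemma 3.1(b), the pair $(P^z,Q^z)$ has cost $W^2\psi(\mu+1)$. Since $\Psi$ is jointly convex, averaging over $z$ preserves this cost. ∎

### C.2 Proof of Theorem 4.2

We construct two covers. Condition (1) is additive, so covers can be summed.

*One change at lag $k$.* Take $a_l=\delta\rho^{k+l}/\sum_{j\le k}\rho^{2j}$ for $l\le k$, and $a_l=0$ otherwise. Then (1) holds, and
$$\frac{\|a\|^2}{s^2}=\frac{\mu_0^2\,\rho^{2k}}{\sum_{j\le k}\rho^{2j}}\le\frac{\mu_0^2}{k+1}.$$

*Changes at lags $k+m,k+2m,\dots$* Take $a_l=\delta\rho^{m+l}(1-\rho^2)/(1-\rho^m)$. Suppose that exactly $e$ of these changes occur at lags at most $j$. Then $j\ge em$, and
$$\sum_{l\le j}\rho^la_l=\frac{\delta\rho^m(1-\rho^{2j+2})}{1-\rho^m}\ge\frac{\delta\rho^{k+m}(1-\rho^{em})}{1-\rho^m}=\sum_{l\le j}\rho^l\delta_l .$$
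So (1) holds. Since $\rho^{-m}\ge1+m\eta\lambda$ and $1-\rho^2\le2\eta\lambda$,
$$\frac{\|a\|^2}{s^2}\le\mu_0^2(1-\rho^2)\Big(\frac{\rho^m}{1-\rho^m}\Big)^2\le\frac{2\mu_0^2}{m^2\eta\lambda}=\mu_\infty^2 .$$

*Shuffle and partition.* Number the positions from the last batch to the first. Consider a slot whose batch is last used at lag $k<m$. Its transposition either leaves all batches unchanged, or replaces one record in this batch and one in a batch last used at some lag $k'>k$. Both replacements recur in every epoch. Lemma 4.1 therefore applies with
$$W=\frac{2\delta\rho^k}{1-\rho^m},\qquad \mu=\frac{2\mu_0}{\sqrt{k+1}}+2\mu_\infty .$$
There are $b$ slots for each $k$, and every component has $\mathrm{LS}\le v$. Lemma 3.2 gives (2).

*Fresh schemes.* For reshuffling, use one permutation per epoch, numbered in the same way. For sampling without replacement, use one permutation per step, with its first $b$ positions as slots. The transposition of a slot at lag $k$ changes at most two steps, by one record each, at lags at least $k$. Lemma 4.1 applies with $W=2\delta\rho^k$ and $\mu=2\mu_0/\sqrt{k+1}$, and Lemma 3.2 gives (3). ∎

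## D Proofs for Section 5

### D.1 Proof of Lemma 5.1

Let $\rho'=1-\eta\lambda'>0$ and $v_t=s^2\sum_{l<t}\rho'^{\,2l}$, which is strictly increasing in $t$. Choose smooth functions $\chi_1,\dots,\chi_T:\mathbb R\to[0,1]$ with disjoint compact supports, such that $\chi_t=1$ near $v_{t-1}$. On $\mathbb R^d\times\mathbb R^D$, give record $i$ the loss
$$\ell_i(y,u)=\frac{\lambda'}2\big(\|y\|^2+\|u\|^2\big)+\sum_{t=1}^T\chi_t\big(\|u\|^2/D\big)\,h_{t,i}(y).$$

Uniformly in $u$, the function $\chi_t(\|u\|^2/D)$ has gradient of norm $O(D^{-1/2})$ and Hessian of operator norm $O(D^{-1})$. Near any point, at most one summand is nonzero. For large $D$, the losses are therefore $\lambda$-strongly convex and $\beta$-smooth, with gradient sensitivity at most $S$.

Start the algorithm at the origin. Let $\bar u_0=0$ and $\bar u_t=\rho'\bar u_{t-1}+sZ_t'$, where $Z'_t$ is the noise in the last $D$ coordinates. As $D\to\infty$, we have $\|\bar u_t\|^2/D\to v_t$ in probability. So with probability tending to one, $\chi_t=1$ near $\|\bar u_{t-1}\|^2/D$ for every $t\le T$. On this event, induction shows that the iterates equal $(y_t,\bar u_t)$.

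The first $d$ coordinates of the output thus converge in law to $y_T$. Projections and weak limits preserve the bound $\mathrm{LS}\le\mathrm{LS}^*$. ∎

### D.2 Proof of Lemma 5.2

Let $f$ be the continuous staircase with $f(x+1)=f(x)+1$ that vanishes for $|x|\le(1-\kappa)/2$ and has slope $1/\kappa$ between its flat parts. Put $F(y)=f(y/\Delta)$. Then $F(\Delta N+\tau Z)=N+f(\tau Z/\Delta)$, which has variance at least $\mathrm{Var}(N)$. Also,
$$\mathbb E\,F'(\Delta N+\tau Z)^2\le\frac{\Pr\big(|Z|\ge(1-\kappa)\Delta/(2\tau)\big)}{\kappa^2\Delta^2}\le\frac{e^{-(1-\kappa)^2\Delta^2/(8\tau^2)}}{\kappa^2\Delta^2}.$$
The Poincaré inequality gives the claim. ∎

### D.3 Proof of Theorem 5.3

We apply Lemma 5.1 with $(\lambda',S')$ close to $(\lambda,S)$. The resulting bounds are continuous in these parameters, so we pass to the limit at the end and omit the primes. Linear functions $h(y)=cy$ with $|c|\le S/2$ are allowed: use $cR\sin(y/R)$, let $R\to\infty$, and apply lower semicontinuity.

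Give the records signs $\xi_i=\pm1$ with $|\sum_i\xi_i|\le1$. For a uniform permutation $\pi$ and weights $w_p$ with mean $\bar w$,
$$\mathrm{Var}\Big(\sum_pw_p\,\xi_{\pi(p)}\Big)=\frac{\sum_i(\xi_i-\bar\xi)^2}{n-1}\sum_p(w_p-\bar w)^2\ge\sum_p(w_p-\bar w)^2. \tag{7}$$
In particular, the sum of the signs in one batch has variance at least $b(1-b/n)\ge b/2$. Below, $j\in\{0,\dots,m-1\}$ denotes the lag of step $t$ modulo $m$.

**(i)** Take $d=1$ and $h_{t,i}(y)=(-1)^j\xi_iSy/2$. Up to sign, the last epoch contributes to $y_T$ the batch sums of signs, with weights $w_j=(-1)^j\rho^j\delta/2$.

This contribution has variance at least $\frac{b\delta^2}{16}\sum_{j<m}\rho^{2j}$. For independent batches, this is immediate. For a permutation, use (7), pair the indices as $(0,1),(2,3),\dots$, and note that
$$(w_j-\bar w)^2+(w_{j+1}-\bar w)^2\ge\tfrac12(w_j-w_{j+1})^2\ge\tfrac{\delta^2}8(\rho^{2j}+\rho^{2j+2}).$$
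An unpaired last index loses at most a factor of two.

Earlier epochs contribute independent or identical copies, multiplied by powers of $\rho^m$. In either case,
$$\mathrm{Var}(y_T)\ge\Big(s^2+\frac{b\delta^2}{16}\Big)\sum_{k<T}\rho^{2k}.$$
Let $K\to\infty$, and use the Poincaré inequality and $1-\rho^2\le2\eta\lambda$.

**(ii)** Take $h_{t,i}=0$ for $t<T$, and
$$h_{T,i}(y)=\xi_i\,\frac{Ss}{2\rho\sqrt d}\sum_{l=1}^d\cos(\rho y^{(l)}/s).$$
The gradient has norm at most $S/2$ and the Hessian is $O(d^{-1/2})$. So Lemma 5.1 applies for large $d$.

Let $N$ be the number of positive signs in $B_T$, so that $\mathrm{Var}(N)\ge b/8$, and put $A=\delta(N-b/2)$. The variables $X_l=\rho y_{T-1}^{(l)}/s$ are independent $\mathcal N(0,\nu)$ variables, and they are independent of $N$. Here $\nu\ge\rho^2\ge1/4$, because $T\ge2$. The last step is
$$y_T^{(l)}/s=X_l+Z_T^{(l)}+\frac{A}{s\sqrt d}\sin X_l .$$

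Consider the $1$-Lipschitz statistic
$$U(y)=\frac s{\sqrt d}\sum_l\big(c_0-\cos(y^{(l)}/s)\big),\qquad c_0=\mathbb E\cos(X_1+Z_T^{(1)}).$$
Taylor's formula gives
$$U(y_T)=\frac s{\sqrt d}\sum_l\big(c_0-\cos(X_l+Z_T^{(l)})\big)+\frac Ad\sum_l\sin(X_l+Z_T^{(l)})\sin X_l+O(d^{-1/2}).$$
By the central limit theorem and the law of large numbers, this converges in law to $\tau Z+\gamma A$. Here $Z$ is independent of $N$, $0<\tau\le s$, and
$$\gamma=\mathbb E[\sin(X_1+Z_T^{(1)})\sin X_1]=\tfrac12e^{-1/2}(1-e^{-2\nu})>\tfrac1{10}.$$
The limit law has $\mathrm{LS}\le\mathrm{LS}^*$. Lemma 5.2 with $\Delta=\gamma\delta$ and $\kappa=1/2$ gives $\mathrm{LS}^*\ge\frac{b\delta^2}{3200}e^{\mu_0^2/3200}$, which is (ii).

**(iii)** Take $d=1$ and $h_{t,i}(y)=(-1)^j\rho^{m-1-j}\xi_iSy/2$. Write $B^j$ for the batch used at lags congruent to $j$. Then
$$y_T=-\frac{W_*(1-\rho^T)}2\sum_{j<m}(-1)^j\sum_{i\in B^j}\xi_i+\mathcal N\big(0,(1-\rho^{2T})v\big),$$
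where the Gaussian term is independent of the permutation.

The double sum equals $4N$ plus a constant, where $N$ counts the positive signs in the batches with even $j$. By (7), its variance is at least $n$ for even $m$, and at least $b(m-1/m)\ge8n/9$ for odd $m$. So $\mathrm{Var}(N)\ge n/18$. Let $K\to\infty$, and apply Lemma 5.2 with $\Delta=2W_*$ and $\tau^2=v$. ∎

## E Proof of Theorem 2.1

We write $\lesssim$ for inequality up to a universal factor. Let $r=1/(m\eta\lambda)$. Then
$$\frac{\eta^2S^2}b=b\delta^2,\qquad\frac{\eta S^2}{\lambda b}=b\delta^2\,mr,\qquad\frac{S^2}{\lambda^2n}=b\delta^2\,mr^2,\qquad\mu_\infty^2=\frac{2r}m\,\mu_0^2 .$$
The last identity has the following consequence:
$$r<1\ \text{ and }\ \mu_\infty>1\quad\Longrightarrow\quad \mu_\infty\le\mu_0\ \text{ and }\ mr\le2\mu_0^2. \tag{8}$$

**Upper bounds.** Put $E=e^{4\mu_0^2}$ and $\Gamma=e^{3\mu_\infty^2}$. Since $\psi(x)\lesssim e^{x^2/4}$, the value of $\psi$ in (2) is $\lesssim\Gamma e^{3\mu_0^2/(k+1)}$. The same bound holds in (3) without $\Gamma$.

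For $k+1\ge\mu_0^2$, the factor $e^{3\mu_0^2/(k+1)}$ is at most $e^3$. The remaining factors sum to at most $\mu_0^2e^{3\mu_0^2}\le E$. So (3) is $\lesssim v+b\delta^2(mr+E)$, which proves the bound for fresh schemes.

For (2), use $1/(1-\rho^m)\le1+r$ and
$$\frac{\sum_{k<m}\rho^{2k}}{(1-\rho^m)^2}=\frac{1+\rho^m}{(1-\rho^2)(1-\rho^m)}\le2mr(1+r).$$
This gives
$$\mathrm{LS}^*\lesssim v+b\delta^2\,\Gamma\,(mr^2+mr+E+r^2E).$$

If $2r\ge m$, then $r\ge1$ and $\mu_0\le\mu_\infty$. Each of the four products with $\Gamma$ is then at most $mr^2e^{7\mu_\infty^2}$.

If $2r<m$, then $\Gamma\le E$, and we treat the four products separately.

- $\Gamma mr^2$ already has the form of $F_2$.
- $\Gamma mr$ is at most $\Gamma mr^2$ if $r\ge1$, and at most $e^3mr$ if $\mu_\infty\le1$. Otherwise it is at most $E^2$, by (8).
- $\Gamma E\le E^2$.
- $\Gamma r^2E\le r^2E^2$. This is at most $mr^2$ if $E^2\le m$. Otherwise $r<m<E^2$, and it is at most $E^6$.

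Hence $\mathrm{LS}^*\lesssim F_1(48)+F_2(14)$.

**Lower bounds.** Parts (i) and (ii) of Theorem 5.3 give $\mathrm{LS}^*\gtrsim F_1(1/1600)$ for all three schemes. It remains to obtain $F_2(c)$ under shuffle and partition, and we take $c=1/3200$.

If $r\ge1$, then $\rho^{m-1}\ge(1-1/m)^{m-1}\ge1/e$ and $1-\rho^m\le m\eta\lambda$. Therefore $W_*\ge S/(e\lambda n)$ and $W_*^2/(2v)\ge\varepsilon_{\rm full}/(2e^2)$. Part (iii) with $\kappa=1/2$ gives $\mathrm{LS}^*\gtrsim F_2(1/(8e^2))\ge F_2(c)$.

If $r<1$, then $F_2(c)\le b\delta^2mr\,e^{c\varepsilon_{\rm full}}$. When $\mu_\infty\le1$, this is $\lesssim b\delta^2mr$. When $\mu_\infty>1$, (8) bounds it by
$$4b\delta^2\varepsilon_{\rm last}\,e^{c\varepsilon_{\rm last}}\lesssim b\delta^2e^{2c\varepsilon_{\rm last}}.$$
In both cases $F_2(c)\lesssim F_1(1/1600)\lesssim\mathrm{LS}^*$. ∎
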